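# Human Feedback Attack on Online RLHF: A Short Proof of the Robust Defense Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Lyu, Liu and Lai proved that their Robust Preference-to-Reward (*R-P2R*) interface learns a near-optimal policy from few human comparisons, even if an attacker flips a bounded number of answers per trajectory. We give a short, self-contained proof of this theorem, with smaller constants. The key observation is that the query bound is deterministic: it follows from one triangle inequality, whatever answers the interface receives. One application of Hoeffding's inequality with a union bound then shows that all labels are accurate. The same theorem yields guarantees for the accompanying attack, where we also correct a total variation bound.**

***Index Terms*—online RLHF, corrupted preferences, Eluder dimension, query complexity**

## I. Introduction

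In Reinforcement Learning from Human Feedback (RLHF), an agent learns from comparisons between trajectories instead of numerical rewards [3]. The Preference-to-Reward (*P2R*) interface of Wang, Liu and Jin [2] turns these comparisons into reward labels for an ordinary RL algorithm. It keeps a confidence set of reward functions and consults a human only when members of this set disagree.

Comparisons can be tampered with. Yang, Lyu, Liu and Lai [1] studied an attack on *P2R* and introduced the variant *R-P2R* as a defense. Their main guarantee [1, Theorem V.1] bounds the samples and comparisons that *R-P2R* needs against any attacker with a bounded budget per trajectory. It contains the reduction theorem [2, Theorem 4] as the attack-free case.

The existing proof counts queries by comparing a member of the confidence set with the *true* reward. This ties two questions together. The count needs accurate labels, while the union bound that makes the labels accurate needs the count. We instead compare two members of the confidence set with *each other*. Both fit the same recorded labels, so they are close on all earlier queries, whether those labels are right or wrong. The count is therefore settled before any probability enters.

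This paper makes three contributions:

- We prove [1, Theorem V.1] at full strength, for the same algorithm, in three short steps. The only result quoted is Hoeffding's inequality.
- The proof shows that the query bound holds on every run against every attacker. It also shows that smaller batches suffice, and that the upward correction of *R-P2R* may be omitted.
- We deduce guarantees for the attack of [1] from the attack-free case, and give a counterexample to, and a replacement for, [1, Theorem IV.3].

Section II discusses earlier work and Section III fixes the model. Sections IV and V state the results on defense and attack, and Section VI concludes. The whole proof of the main theorem is Appendix A.

## II. Background and Related Work

**Online RLHF:** The interface and the outline of its analysis are due to [2]: the true reward stays in the confidence set, so labels on which the set agrees are accurate, and the Eluder dimension limits the queries. We keep this outline. From [1] we take the observation that the attacker and the correction each move a batch average by at most the budget divided by the batch size.

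**Eluder Dimension:** Russo and Van Roy [4] introduced this dimension. Applying the triangle inequality to two members of a least-squares confidence set is their idea, used in [4] to bound how often the set is wide. Related counting arguments for deterministic systems appear in [5], [6]. Our contribution is to notice that, with the radius and threshold of *R-P2R*, this step alone gives the exact query count in [1].

**Attack on RLHF and Robust Defense:** Corrupted offline preferences are studied in [7]–[9]. Online regret bounds under flipped or imperfect preferences are proved in [10], [11]. These works concern other models and algorithms. The only earlier proof of the *R-P2R* guarantee that we know is the one in [1], which relies on [2]. We compare it with ours in Section IV.

## III. Problem Formulation

### A. Reinforcement Learning with Human Feedback

Consider an episodic Markov decision process with horizon $H$. An unknown function $r^*$ gives each trajectory $\tau$ a reward in $[0,H]$. As in [1], [2], $\tau$ may also stand for one state-action pair. The value of a policy $\pi$ under a trajectory reward $r$ is $V_r^\pi=\mathbb E_{\tau\sim\pi}[r(\tau)]$. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the best value.

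A reference trajectory $\tau_0$ is drawn at the start, and we condition on it throughout. A human comparison of $\tau$ with $\tau_0$ is a fresh Bernoulli variable with mean $\sigma(r^*(\tau)-r^*(\tau_0))$, where the link function $\sigma$ is known.

**Assumption III.1** (Link Function). *We have $\sigma(0)=1/2$, and $\sigma'\ge\alpha>0$ on $[-H,H]$.*

**Assumption III.2** (Realizability). *The reward $r^*$ belongs to a known class $\mathcal R$ of functions with values in $[0,H]$.*

Write
$$\overline{\mathcal R}=\{r+c: r\in\mathcal R,\ c\in[-H,0]\},\qquad \mathcal F=\{r-r(\tau_0):r\in\mathcal R\}\subseteq\overline{\mathcal R}.$$
The centered reward $f^*=r^*-r^*(\tau_0)$ lies in $\mathcal F$ and has the same $\epsilon$-optimal policies as $r^*$.

**Definition III.1** (Eluder Dimension [4], as used in [1]). *The dimension $\dim_{\mathrm E}(\overline{\mathcal R},\epsilon_0)$ is the greatest length of a sequence $\tau_1,\dots,\tau_n$ with the following property for some $\epsilon'>\epsilon_0$. For each $k$ there are $f,f'\in\overline{\mathcal R}$ with*
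$$\Big(\sum_{j=1}^{k-1}\big(f(\tau_j)-f'(\tau_j)\big)^2\Big)^{1/2}\le\epsilon'\le|f(\tau_k)-f'(\tau_k)|.$$

**Definition III.2** (Sample Complexity [2]). *An RL algorithm $\mathscr A$ is $g(\epsilon)$-robust with sample complexity $\mathcal C(\epsilon,\delta)$ if the following holds. Given reward labels that each err by at most $g(\epsilon)$, it uses $\mathcal C(\epsilon,\delta)$ samples and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

As in the proofs of [1] and [2], the errors may depend on the history, and the definition is applied to the centered reward. Throughout, $0<\delta<1$ and
$$\epsilon_0=g(\epsilon)/2,\qquad d=\dim_{\mathrm E}(\overline{\mathcal R},\epsilon_0),\qquad 1\le d<\infty.$$

### B. Human Feedback Attack

An attacker may flip answers before the learner sees them. It may use the whole history and all uncorrupted answers on the current trajectory. Its *local cost* on a trajectory is the number of answers flipped on that trajectory. Its *global cost* is the total number of flips.

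## IV. Defense

Algorithm 1 is the interface of [1], written in terms of centered rewards. The choice $\gamma=C/(C+m)$, where $C$ bounds the local cost, gives *R-P2R*. The choice $\gamma=0$ gives *P2R*.

---

**Algorithm 1** The interface with batch size $m$ and correction $\gamma$

Start with $\mathcal B=\mathcal F$. When $\mathscr A$ asks for the reward of $\tau$:

1. If $\tau$ already has a label, return that label.
2. Otherwise, if $\sup_{f,f'\in\mathcal B}\big(f(\tau)-f'(\tau)\big)<2\epsilon_0$, return $f(\tau)$ for any $f\in\mathcal B$.
3. Otherwise, request a *batch* of $m$ comparisons of $\tau$ with $\tau_0$. If this is batch $k$ and the received answers have average $\bar o_k$, set
$$\tau_k=\tau,\qquad o'_k=\bar o_k+\gamma(1-\bar o_k),\qquad y_k=\arg\min_{x\in[-H,H]}|\sigma(x)-o'_k|.$$
Keep in $\mathcal B$ only those $f$ that satisfy
$$\sum_{j=1}^{k}\big(f(\tau_j)-y_j\big)^2\le\epsilon_0^2/4,\tag{1}$$
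and return $y_k$.

If $\mathcal B$ becomes empty, the interface halts and the run counts as a failure.

---

The pseudocode of [1] prints $2\epsilon$ in line 2. This is a misprint for $2\epsilon_0$, the threshold in [2] and the one that [1, Lemma A.10] requires.

**Theorem IV.1.**

*(i) Whatever answers it receives, Algorithm 1 requests at most $d$ batches, hence at most $dm$ comparisons.*

*Suppose further that Assumptions III.1 and III.2 hold, that the local cost is at most $C$ on every trajectory, that $0\le\gamma\le C/m$, and that*
$$m\ge\max\left\{\frac{8d\ln(2d/\delta)}{\alpha^2\epsilon_0^2},\ \frac{8C\sqrt d}{\alpha\epsilon_0}\right\}.\tag{2}$$

*(ii) With probability at least $1-\delta$, the set $\mathcal B$ stays nonempty and every label is within $g(\epsilon)$ of the corresponding value of $f^*$.*

*(iii) If $\mathscr A$ is $g(\epsilon)$-robust with sample complexity $\mathcal C(\epsilon,\delta)$, then with probability at least $1-2\delta$ it returns an $\epsilon$-optimal policy for $r^*$ using $\mathcal C(\epsilon,\delta)$ samples.*

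Theorem IV.1 contains [1, Theorem V.1]. That theorem takes $\gamma=C/(C+m)\le C/m$ and
$$m=\max\left\{\frac{256d\ln(4d/\delta)}{\alpha^2\epsilon_0^2},\ \frac{32C\sqrt d}{\alpha\epsilon_0}\right\},$$
which satisfies (2). Its conclusion is part (iii) together with the query bound
$$dm=\max\left\{\frac{1024d^2\ln(4d/\delta)}{\alpha^2g(\epsilon)^2},\ \frac{64Cd^{3/2}}{\alpha g(\epsilon)}\right\}.$$

Since $\gamma=0$ is allowed, plain *P2R* with the same batch size has the same guarantee. The robustness asserted by the theorem thus comes from the batch size alone.

**Comparison with the earlier proof:** The proof in [1] passes through four lemmas, A.7–A.10, two of which defer to the proofs of Lemmas B.6 and B.8 in [2]. Its central step is the query count, Lemma A.8. The number $K$ of batches is not yet bounded at that point, so concentration is applied to the first $\min(K,2d)$ batches. The squared distance from a candidate to the true reward is then expanded into three sums, and the cross term is bounded by Cauchy–Schwarz. This gives $K\le d$ with high probability, after which Lemma A.9 returns to the concentration estimate.

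Step 1 of Appendix A replaces this count with a deterministic argument that mentions neither the true reward, the link function, the batch size nor the attacker. The provisional cutoff at $2d$ and the cross-term estimate disappear, and concentration is used once.

## V. Attack

As in [1], consider a discrete set of trajectories and a deterministic target policy $\pi^\dagger$. Let $T^\dagger$ be the set of trajectories with positive probability under $\pi^\dagger$, and put
$$r^\dagger=r^*\mathbb 1_{T^\dagger},\qquad \rho=\inf_{\tau\in T^\dagger}r^*(\tau).$$
We keep the hypotheses of [1] that $r^\dagger\in\mathcal R$ and $r^\dagger(\tau_0)=r^*(\tau_0)$.

The attack of [1] leaves answers on $T^\dagger$ alone. It replaces every other answer by a fresh Bernoulli variable with mean $\sigma(-r^*(\tau_0))$. We write $\mathrm{TV}(\pi\|\pi')$ for the total variation distance between the trajectory distributions of two policies.

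**Corollary V.1.** *Let Assumption III.1 hold, and run an algorithm $\mathscr A$ as in Definition III.2 with P2R under this attack. Let $m$ satisfy (2) with $C=0$. Then:*

*(a) The policy $\pi^\dagger$ is optimal for $r^\dagger$.*

*(b) With probability at least $1-2\delta$, the output $\hat\pi$ is $\epsilon$-optimal for $r^\dagger$ and satisfies $\rho\cdot\mathrm{TV}(\hat\pi\|\pi^\dagger)\le\epsilon$.*

*(c) On every run, the global cost is at most $m\cdot\min\{d,\mathcal C(\epsilon,\delta)\}$.*

Corollary V.1 corresponds to Theorems IV.1–IV.4 and Corollary IV.4.1 of [1], with three differences.

- Theorem IV.2 there states probability $1-\delta$, although both the interface and $\mathscr A$ can fail. We obtain $1-\delta$ by running both with $\delta/2$.
- Corollary IV.4.1 there is printed with $\epsilon$ in place of $g(\epsilon)$. Its proof gives the same bound as ours, namely $dm=\tilde{\mathcal O}\big(d^2/(\alpha^2g(\epsilon)^2)\big)$ for the batch size used there.
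- Theorem IV.3 there claims $\mathrm{TV}(\hat\pi\|\pi^\dagger)\le\epsilon/H$. Part (b) gives this when $\rho=H$, but the claim is false in general, as the next example shows.

**Example V.1.** Let $H=1$ and $0<\epsilon<1$. Take one state and two actions $a^\dagger,a'$, with $r^*(a^\dagger)=\epsilon/2$ and $r^*(a')=1$. Let $\mathcal R$ contain all $[0,1]$-valued rewards, and let $a^\dagger$ be both the target and the reference.

Let $\mathscr A$ sample each action once. It outputs $a'$ unless the label of $a^\dagger$ exceeds that of $a'$ by more than $3\epsilon/4$. Label errors of at most $\epsilon/8$ change this difference by at most $\epsilon/4$, so $\mathscr A$ is $(\epsilon/8)$-robust.

Under attack, the interface receives honest comparisons for $r^\dagger$ (see Appendix B), and $r^\dagger(a^\dagger)-r^\dagger(a')=\epsilon/2$. By Theorem IV.1(ii), $\mathscr A$ outputs $a'$ with probability at least $1-\delta$. In that case $\mathrm{TV}(\hat\pi\|\pi^\dagger)=1>\epsilon/H$.

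## VI. Conclusion

On past queries, the confidence set of *R-P2R* has diameter at most $\epsilon_0$, while a new query requires a disagreement of $2\epsilon_0$. This alone bounds the number of batches by the Eluder dimension. Establishing that bound first reduces the robustness theorem of [1] to estimating at most $d$ Bernoulli means.

## Appendix

### A. Proof of Theorem IV.1

We use Hoeffding's inequality [12]: the average of $m$ independent Bernoulli variables with mean $p$ differs from $p$ by more than $t$ with probability at most $2e^{-2mt^2}$.

*Step 1: There are at most $d$ batches.* When batch $k$ is requested, the test in line 2 has failed, so some $f,f'\in\mathcal B\subseteq\overline{\mathcal R}$ differ by at least $3\epsilon_0/2$ at $\tau_k$. By (1), their vectors of values on $\tau_1,\dots,\tau_{k-1}$ are both within Euclidean distance $\epsilon_0/2$ of $(y_1,\dots,y_{k-1})$, and hence within $\epsilon_0$ of each other. So $\tau_1,\tau_2,\dots$ satisfies Definition III.1 with $\epsilon'=3\epsilon_0/2$ and has at most $d$ terms. This proves (i).

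*Step 2: Every batch is accurate.* Put $t=\alpha\epsilon_0/(4\sqrt d)$. Then (2) says exactly that
$$2e^{-2mt^2}\le\delta/d\qquad\text{and}\qquad 2C/m\le t.$$
Given the history when batch $k$ is requested, its uncorrupted answers are independent with mean $p_k=\sigma(f^*(\tau_k))$. By Hoeffding's inequality and a union bound over $k\le d$, there is an event $E$ of probability at least $1-\delta$ on which every uncorrupted batch average is within $t$ of its $p_k$.

The attacker and the correction each move an average by at most $C/m$, so $|o'_k-p_k|\le2t$ on $E$. The interval $\sigma([-H,H])$ contains $p_k$, and $\sigma(y_k)$ is its point nearest to $o'_k$. Hence $\sigma(y_k)$ lies between $o'_k$ and $p_k$. Since $\sigma'\ge\alpha$, on $E$ we have
$$|y_k-f^*(\tau_k)|\le\frac{2t}{\alpha}=\frac{\epsilon_0}{2\sqrt d}.\tag{3}$$

*Step 3: Every label is accurate.* Squaring (3) and summing at most $d$ terms shows that, on $E$, the function $f^*$ always satisfies (1) and never leaves $\mathcal B$. A label from line 2 is then within $2\epsilon_0=g(\epsilon)$ of $f^*(\tau)$, by the test in that line. The same holds for line 3 by (3), and line 1 only repeats labels. This proves (ii).

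For (iii), consider a second run with the same randomness, in which each label is clipped to $[f^*(\tau)-g(\epsilon),\,f^*(\tau)+g(\epsilon)]$ before $\mathscr A$ sees it. If the interface halts, new trajectories receive exact labels. By Definition III.2, $\mathscr A$ fails in this run with probability at most $\delta$. The two runs coincide on $E$, so the real run fails with probability at most $2\delta$. □

### B. Proof of Corollary V.1

Since $r^\dagger(\tau_0)=r^*(\tau_0)$, every received answer is a fresh Bernoulli variable with mean $\sigma(r^\dagger(\tau)-r^\dagger(\tau_0))$, whether or not $\tau\in T^\dagger$. The interface thus receives honest comparisons for $r^\dagger$, and Theorem IV.1 applies to $r^\dagger$ with $C=0$. Part (iii) gives the $\epsilon$-optimality in (b). Part (i) gives (c), because each batch costs at most $m$ flips and each sample triggers at most one batch.

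Now let $\pi$ be any policy, and put $\Delta(\tau)=P(\tau\mid\pi^\dagger)-P(\tau\mid\pi)$. For $\tau\in T^\dagger$, the probability $P(\tau\mid\pi)$ equals $P(\tau\mid\pi^\dagger)$ times a product of action probabilities, so $\Delta(\tau)\ge0$. Outside $T^\dagger$ we have $\Delta(\tau)\le0$. Hence $\mathrm{TV}(\pi\|\pi^\dagger)=\sum_{\tau\in T^\dagger}\Delta(\tau)$, and
$$V_{r^\dagger}^{\pi^\dagger}-V_{r^\dagger}^{\pi}=\sum_{\tau\in T^\dagger}\Delta(\tau)\,r^*(\tau)\ \ge\ \rho\cdot\mathrm{TV}(\pi\|\pi^\dagger)\ \ge\ 0.$$
This proves (a), and taking $\pi=\hat\pi$ completes (b). □
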